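\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\lo}{\underline{\beta}}
\newcommand{\hi}{\overline{\beta}}

\begin{document}

\title{A Short Derivation of the Walrasian Equilibrium in Two-User
Multiple-Input Single-Output Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mochaourab and Jorswieck described beamforming in the two-user
multiple-input single-output interference channel as a market with two
goods. They showed that this market has a unique Walrasian equilibrium,
whose price ratio is the only root of an explicit polynomial of degree at
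most five in an explicit interval. We give a short, self-contained proof of
this theorem in the original setting: interference is treated as noise, the
noise power is positive, and the two channel vectors of each transmitter are
neither parallel nor orthogonal. The budget constraint turns a link's
utility into a Rayleigh quotient, so one application of the Cauchy--Schwarz
inequality yields the link's demand and proves that it is the unique optimum.
The intermediate value theorem, applied to one decreasing function, then
gives the equilibrium. The proof needs no derivatives, quasiconcavity,
Karush--Kuhn--Tucker conditions, or theorems of general equilibrium theory.
Pareto optimality and strict improvement over the noncooperative outcome
follow in a few lines.
\end{abstract}

\section{Introduction}
In the two-user multiple-input single-output (MISO) interference channel
(IFC), two multi-antenna transmitters serve their own single-antenna
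receivers over a common band. A transmitter acting alone points its beam at
its own receiver, and the resulting operating point is in general
inefficient \cite{Larsson2008}. Both links can gain if each gives up some
signal power in return for less interference. Two questions arise: which
beamforming vectors are efficient, and how the links can agree on a pair of
them.

\subsection{Description of Pareto Optimal Points}
Jorswieck, Larsson, and Danev \cite{Jorswieck2008} showed that one real
parameter per transmitter suffices to reach every Pareto optimal point of the
two-user channel. For any number of users, Zhang and Cui \cite{Zhang2010}
described the Pareto boundary by interference constraints and obtained
beamforming vectors of regularized zero forcing type. For two users, a cubic
equation coupling the two parameters was found by Mochaourab and Jorswieck
\cite[Theorem 2]{MJ} and independently by Lindblom, Karipidis, and Larsson;
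see \cite{Lindblom2013}.

In this work, only the parametrization of \cite{Jorswieck2008} is needed, and
we include its proof. The cubic equation is neither used nor reproved.

\subsection{Coordination Through Prices}
Zakhour and Gesbert \cite{Zakhour2009} reach one Pareto optimal point by
letting each transmitter maximize a virtual signal to interference plus noise
ratio (SINR). This point may leave one link worse off than no coordination.
Mochaourab and Jorswieck \cite{MJ} avoid this defect by treating the two
beamforming parameters as goods which the links trade at posted prices; see
also \cite{Shannon2013} for market models of interference networks. Their
main result \cite[Theorem 4]{MJ} identifies the unique market-clearing, or
Walrasian, price ratio as a root of a polynomial of degree at most five.

The only proof of this result known to us is that of \cite{MJ}. It has four
stages. First and second derivatives, together with a result from fractional
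programming, show that the utilities are increasing and strictly
quasiconcave. The Karush--Kuhn--Tucker (KKT) conditions are then solved for
the demands. Existence of an equilibrium is imported from
\cite[Theorem 5.5]{Jehle}, which rests on Brouwer's fixed point theorem.
Uniqueness is imported from the theory of gross substitutes
\cite[Proposition 17.F.3]{MWG}.

In this paper, the first two stages are replaced by the single inequality
\eqref{eq:CS}, and the last two by the signs of a decreasing function at the
two ends of an interval. The argument covers all nonnegative prices,
including those at which no demand exists.

The model, the demand formula, the polynomial, and the observation that the
excess demand is monotone are all due to \cite{MJ}. Maximizing a Rayleigh
quotient is a standard step in leakage-based and virtual SINR beamforming
\cite{Sadek2007,Zakhour2009}, and the use of the intermediate value theorem
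for two goods is textbook economics \cite[Chapter 17]{MWG}. Our contribution
is to notice that the consumer's problem is such a quotient, and to derive
the whole theorem from this fact.

\subsubsection*{Outline}
Section \ref{sec:prelim} fixes the channel model, and Section
\ref{sec:exchange} restates it as an exchange economy. Section
\ref{sec:walras} contains the proof of the main theorem and its consequences
for coordination. Section \ref{sec:discussion} gives an example and two
complements, and Section \ref{sec:conclusion} concludes.

\subsubsection*{Notations}
Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm,
$(\cdot)^H$ is the conjugate transpose, and $\bI$ is the identity matrix.
The indices $k,\ell$ always satisfy $\{k,\ell\}=\{1,2\}$.

\section{Preliminaries}\label{sec:prelim}
\subsection{System and Channel Model}
Transmitter $k$ has a direct channel $\bh_{kk}\in\mathbb{C}^N$ and a cross
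channel $\bh_{k\ell}\in\mathbb{C}^N$ to receiver $\ell$. It chooses a
beamforming vector $\bw_k$ with $\|\bw_k\|\le1$. With noise power
$\sigma^2>0$ and interference treated as noise, link $k$ has the SINR
\begin{equation}\label{eq:SINR}
\phi_k=\frac{|\bh_{kk}^H\bw_k|^2}{\sigma^2+|\bh_{\ell k}^H\bw_\ell|^2}.
\end{equation}
Throughout, $\bh_{kk}$ and $\bh_{k\ell}$ are nonzero and neither parallel nor
orthogonal. This is implicit in \cite{MJ}, since the parametrization
\eqref{eq:param} below is otherwise undefined.

Let $\bP_k$ be the orthogonal projector onto the span of $\bh_{k\ell}$, let
$\bP_k^\perp=\bI-\bP_k$, and put $g_{k\ell}=\|\bh_{k\ell}\|^2$. Define
\begin{equation}\label{eq:abm}
a_k=\frac{\|\bP_k\bh_{kk}\|^2}{\|\bh_{kk}\|^2},\quad
b_k=1-a_k,\quad
m_k=a_k+\frac{\sigma^2}{g_{k\ell}}.
\end{equation}
Thus $0<a_k<1$ and $a_k<m_k$. The number $a_k$ is called
$\lambda_k^{\mathrm{MRT}}$ in \cite{MJ}.

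\subsection{SINR Region and Efficient Beamforming}
The \emph{SINR region} consists of all pairs $(\phi_1,\phi_2)$ obtained from
\eqref{eq:SINR}. A pair is \emph{Pareto optimal} if no other pair in the
region is at least as large in both components. For $\lambda\in[0,1]$, let
\begin{align}
\bw_k(\lambda)&=\sqrt{\lambda}\,\frac{\bP_k\bh_{kk}}{\|\bP_k\bh_{kk}\|}
+\sqrt{1-\lambda}\,\frac{\bP_k^\perp\bh_{kk}}{\|\bP_k^\perp\bh_{kk}\|},
\label{eq:param}\\
F_k(\lambda)&=\Big(\sqrt{a_k\lambda}+\sqrt{b_k(1-\lambda)}\Big)^2.
\end{align}
The following facts are from \cite{Jorswieck2008} and \cite{MJ}.

\begin{lemma}\label{lem:gains}
The direct gain and the interference gain of $\bw_k(\lambda)$ are
\begin{equation}\label{eq:gains}
\begin{split}
|\bh_{kk}^H\bw_k(\lambda)|^2&=\|\bh_{kk}\|^2F_k(\lambda),\\
|\bh_{k\ell}^H\bw_k(\lambda)|^2&=g_{k\ell}\lambda .
\end{split}
\end{equation}
Any $\bw$ with $\|\bw\|\le1$ can be replaced by some $\bw_k(\lambda)$ with
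$\lambda\in[0,a_k]$ without lowering the direct gain or raising the
interference gain.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:gains}.
\end{IEEEproof}

The vector $\bw_k(a_k)=\bh_{kk}/\|\bh_{kk}\|$ maximizes $\phi_k$ whatever the
other transmitter does. Hence $(\lambda_1,\lambda_2)=(a_1,a_2)$ is the
noncooperative outcome, or \emph{Nash equilibrium} \cite{Larsson2008}.

\section{Exchange Economy}\label{sec:exchange}
In the economy of \cite{MJ}, link $k$ is a consumer who initially owns the
entire supply $a_k$ of good $k$. We write a \emph{bundle} of consumer $k$ as
$(x,y)$, where $x$ is the amount of good $k$ and $y$ the amount of good
$\ell$. An \emph{allocation} is a point $(\lambda_1,\lambda_2)$ of the
\emph{Edgeworth box} $[0,a_1]\times[0,a_2]$. It gives consumer $k$ the bundle
$(\lambda_k,a_\ell-\lambda_\ell)$ and makes transmitter $k$ use
$\bw_k(\lambda_k)$. By \eqref{eq:gains}, the SINR of link $k$ is then the
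constant $\|\bh_{kk}\|^2/g_{\ell k}$ times the \emph{utility}
\begin{equation}\label{eq:utility}
U_k(x,y)=\frac{F_k(x)}{m_\ell-y}.
\end{equation}
We admit all bundles with $0\le x\le1$ and $0\le y<m_\ell$. These are the
nonnegative bundles for which \eqref{eq:utility} is defined with a positive
denominator. The initial bundles $(a_k,0)$ represent the Nash equilibrium.

\section{Walrasian Equilibrium in the Exchange Economy}\label{sec:walras}
\subsection{Competitive Market and Demand}
At prices $p_1,p_2\ge0$, consumer $k$ faces the problem
\begin{equation}\label{eq:problem}
\text{maximize } U_k(x,y)\quad\text{subject to } p_kx+p_\ell y\le p_ka_k .
\end{equation}
A solution is called a \emph{demand}. The next theorem recovers the formula
of \cite[Theorem 3]{MJ} and determines exactly when a demand exists.

\begin{theorem}\label{thm:demand}
If $p_ka_k\ge p_\ell m_\ell$, then \eqref{eq:problem} has no solution.
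Otherwise, put
\begin{equation}\label{eq:uv}
q=p_k/p_\ell,\quad u=m_\ell-a_kq,\quad v=m_\ell+b_kq .
\end{equation}
Then the unique solution of \eqref{eq:problem} is
\begin{equation}\label{eq:demand}
x=\frac{a_ku^2}{a_ku^2+b_kv^2},\qquad y=q(a_k-x).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $a,b,m,F$ for $a_k,b_k,m_\ell,F_k$. If $p_ka\ge p_\ell m$, the bundle
$(x,m(1-x/a))$ is affordable for every $x\in(0,a]$. Its utility
$aF(x)/(mx)$ tends to infinity as $x\to0$, because $F(0)=b>0$.

Otherwise $0<u\le v$, and the budget constraint $y\le q(a-x)$ can be written
as $vx+u(1-x)\le m-y$. By the Cauchy--Schwarz inequality, every affordable
bundle satisfies
\begin{equation}\label{eq:CS}
\boxed{\begin{aligned}
F(x)&\le\Big(\frac av+\frac bu\Big)\big(vx+u(1-x)\big)\\
&\le\Big(\frac av+\frac bu\Big)(m-y).
\end{aligned}}
\end{equation}
Hence $U_k\le a/v+b/u$. Equality holds exactly when $bv^2x=au^2(1-x)$ and the
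budget is exhausted, that is, at \eqref{eq:demand}. This bundle is admissible:
$u\le v$ gives $x\le a$ and so $y\ge0$, while $m-y=vx+u(1-x)>0$.
\end{IEEEproof}

The amount $a_k-x$ that consumer $k$ sells is
\begin{equation}\label{eq:sales}
s_k(q)=a_k-\frac{a_k(u/v)^2}{a_k(u/v)^2+b_k}.
\end{equation}
We use this formula on the closed interval $0\le q\le m_\ell/a_k$. There
$u/v$ falls strictly from $1$ to $0$, so
\begin{equation}\label{eq:mono}
s_k \text{ rises continuously and strictly from } 0 \text{ to } a_k .
\end{equation}

\subsection{The Equilibrium Prices}
A \emph{Walrasian equilibrium} consists of prices and a demand for each
consumer such that the total demand for good $k$ equals $a_k$, for $k=1,2$.
To state \cite[Theorem 4]{MJ}, let
\begin{equation}
\lo=a_2/m_1,\qquad \hi=m_2/a_1 ,
\end{equation}
and note that $\lo<\hi$ because $a_k<m_k$. The constants of \cite{MJ} are, in
our notation,
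\begin{align*}
T_1&=a_1-b_1, & S_1&=a_2-b_2,\\
T_2&=m_1, & S_2&=m_2,\\
T_3&=a_1b_1, & S_3&=a_2b_2,\\
T_4&=a_1^2-a_1b_1+b_1^2, & S_4&=a_2^2-a_2b_2+b_2^2 .
\end{align*}

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:prelim}, a Walrasian equilibrium
exists and is unique up to a common scaling of the prices. Its prices are
positive, and their ratio $r^*=p_1/p_2$ is the only root in $[\lo,\hi]$ of
\begin{equation}\label{eq:P}
\begin{split}
P(r)={}&T_1T_2^2T_3\,r^5-2T_2T_3(T_2S_2+T_1S_1)\,r^4\\
&+(2T_2T_4S_3+4S_1S_2T_2T_3+T_1T_3S_4)\,r^3\\
&-(2S_2S_4T_3+4T_1T_2S_2S_3+S_1S_3T_4)\,r^2\\
&+2S_2S_3(T_2S_2+T_1S_1)\,r-S_1S_2^2S_3 .
\end{split}
\end{equation}
Moreover, $\lo<r^*<\hi$.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:demand}, both consumers have a demand exactly when both
prices are positive and $r=p_1/p_2$ lies in $(\lo,\hi)$. Consumer $1$ then
sells $s_1(r)$ and buys $rs_1(r)$, while consumer $2$ sells $s_2(1/r)$ and
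buys $s_2(1/r)/r$. The excess demand for good $1$ is therefore
\begin{equation}\label{eq:z}
z(r)=\frac{s_2(1/r)}{r}-s_1(r),
\end{equation}
and that for good $2$ is $-rz(r)$. So the equilibria correspond to the zeros
of $z$ in $(\lo,\hi)$. By \eqref{eq:mono}, $z$ is continuous and strictly
decreasing on $[\lo,\hi]$, with
\begin{equation}
z(\lo)\ge m_1-a_1>0,\qquad z(\hi)\le\frac{a_1a_2}{m_2}-a_1<0 .
\end{equation}
Hence $z$ has exactly one zero $r^*$ in $[\lo,\hi]$, and it is interior.

It remains to clear denominators. Since $a_k+b_k=1$, \eqref{eq:sales} reads
$s_k=a_kb_k(v-u)(v+u)/(a_ku^2+b_kv^2)$. Inserting \eqref{eq:uv} gives
\begin{equation*}
s_1(r)=\frac{T_3r(2S_2-T_1r)}{D_1},\quad
s_2(1/r)=\frac{S_3(2T_2r-S_1)}{D_2},
\end{equation*}
where
\begin{align*}
D_1&=S_2^2-2T_1S_2r+T_4r^2,\\
D_2&=T_2^2r^2-2S_1T_2r+S_4 .
\end{align*}
Here $D_1$ and $D_2/r^2$ are the values of $a_ku^2+b_kv^2$ for the two
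consumers, so they are positive. Thus $z$ has the same zeros in $[\lo,\hi]$ as
\begin{equation*}
rD_1D_2\,z=S_3(2T_2r-S_1)D_1+T_3r^2(T_1r-2S_2)D_2 ,
\end{equation*}
and the right side multiplies out to \eqref{eq:P}.
\end{IEEEproof}

This completes the proof of the main theorem. The efficiency of the
equilibrium, which \cite{MJ} obtains by citation, follows from the usual
budget comparison behind the first welfare theorem.

\begin{corollary}\label{cor:pareto}
The Walrasian allocation is Pareto optimal in the SINR region, and it gives
each link a strictly higher SINR than the Nash equilibrium.
\end{corollary}
\begin{IEEEproof}
At the equilibrium prices, the initial bundle of consumer $k$ is affordable.
It differs from the unique demand because $s_k>0$, so it is strictly worse.

If some pair of beamforming vectors improved on the Walrasian allocation in
the Pareto sense, then by Lemma \ref{lem:gains} so would another allocation.
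The two bundles of that allocation together cost $p_1a_1+p_2a_2$, the sum of
the budgets, so one consumer can afford the bundle assigned to it. A single
bundle determines the allocation, so this bundle is not that consumer's
demand. The consumer is thus strictly worse off, a contradiction.
\end{IEEEproof}

\subsection{Coordination Mechanism}
The two mechanisms proposed in \cite{MJ} are justified by the same proof. An
arbitrator who knows all channels can compute $r^*$ from \eqref{eq:P} and
announce it, and the links respond with \eqref{eq:demand}. An arbitrator who
knows only $a_1,a_2,m_1,m_2$, or merely the supplies and the interval
$[\lo,\hi]$, can instead announce the midpoint $r$ and collect the demands.
Since $z(r)>0$ exactly when $r<r^*$, the answer shows which half of the
interval to keep. After $n$ rounds, $r^*$ is confined to an interval of
length $2^{-n}(\hi-\lo)$.

\section{Discussion and Illustration}\label{sec:discussion}
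As an example, take $a_1=a_2=1/2$ and $m_1=m_2=1$. Then
$[\lo,\hi]=[1/2,2]$ and $P(r)=r(1-r)(4r^2+3r+4)/8$, so $r^*=1$. Both
consumers have $u=1/2$ and $v=3/2$, and they keep $\lambda_k=1/10$. By
\eqref{eq:CS}, each utility rises from $1$ at the Nash equilibrium to $4/3$.

\subsection{Relation to Virtual SINR Beamforming}
With $x$ as in \eqref{eq:demand}, the vector $\bw_k(x)$ is a positive
multiple of
\begin{equation}
\frac{\bP_k\bh_{kk}}{v}+\frac{\bP_k^\perp\bh_{kk}}{u}
=(u\bI+q\bP_k)^{-1}\bh_{kk}.
\end{equation}
For $q>0$, this is the virtual SINR beamforming vector of \cite{Zakhour2009}
with $\sigma^2$ replaced by $g_{k\ell}u/q$. The prices therefore act by
setting the regularization at each transmitter.

\subsection{Demands Confined to the Edgeworth Box}
As in the consumer problem of \cite{MJ}, a consumer in \eqref{eq:problem} may
ask for more of a good than exists. One could forbid this. The main theorem
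does not depend on which convention is chosen.

\begin{proposition}\label{prop:box}
If the constraints $x\le a_k$ and $y\le a_\ell$ are added to
\eqref{eq:problem}, the set of Walrasian equilibria is unchanged.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:box}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}
In the two-user MISO IFC market of \cite{MJ}, the budget constraint makes the
denominator of a link's SINR a weighted sum of the powers sent along and
orthogonal to its cross channel. The Cauchy--Schwarz inequality then solves
the consumer's problem. The resulting formula shows that the excess demand
decreases and changes sign, which proves existence and uniqueness of the
Walrasian equilibrium. The polynomial for the price ratio is this excess
demand with its denominators cleared.

\appendices
\section{Proof of Lemma \ref{lem:gains}}\label{app:gains}
Write $\bh=\bh_{kk}$. From \eqref{eq:param},
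\begin{equation*}
\bh^H\bw_k(\lambda)=\sqrt{\lambda}\,\|\bP_k\bh\|
+\sqrt{1-\lambda}\,\|\bP_k^\perp\bh\|=\|\bh\|\sqrt{F_k(\lambda)} .
\end{equation*}
Every $\bw$ has interference gain $g_{k\ell}\|\bP_k\bw\|^2$, and
$\|\bP_k\bw_k(\lambda)\|^2=\lambda$. This proves \eqref{eq:gains}.

Now let $\|\bw\|\le1$ and $x=\|\bP_k\bw\|^2$. Then
\begin{align*}
|\bh^H\bw|&\le\|\bP_k\bh\|\,\|\bP_k\bw\|
+\|\bP_k^\perp\bh\|\,\|\bP_k^\perp\bw\|\\
&\le\|\bh\|\sqrt{F_k(x)} .
\end{align*}
Since $F_k(x)\le1=F_k(a_k)$, the choice $\lambda=\min\{x,a_k\}$ has the
required properties.

\section{Proof of Proposition \ref{prop:box}}\label{app:box}
The equilibrium of Theorem \ref{thm:main} satisfies the added constraints, so
it remains an equilibrium. Conversely, consider an equilibrium of the
confined market. If $p_k=0$, both consumers take the full amount $a_k$ of
good $k$, because $F_k$ is maximal only at $a_k$ and $U_\ell$ is strictly
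increasing in $y$. So both prices are positive. Since both markets clear,
both budgets are exhausted.

Fix $k$, drop the indices as before, and define $q,u,v$ by \eqref{eq:uv},
where the sign of $u$ is not yet known. Put $t=\sqrt{x/(1-x)}$. On the part
of the budget line inside the box,
\begin{equation*}
U_k=\frac{(\sqrt b+\sqrt a\,t)^2}{u+vt^2},
\end{equation*}
and the derivative with respect to $t$ has the sign of
$u\sqrt a-v\sqrt b\,t$.

If the consumer's bundle had $x=0$, then $u=m-y>0$, and raising $x$ along the
budget line would improve it. So both consumers have $x>0$, and market
clearing gives $y<a_\ell$. If $x=a$, the derivative has the sign of $u-v<0$,
and lowering $x$ would improve the bundle. The bundle is therefore interior
to the box, and $u\sqrt a=v\sqrt b\,t$. This gives $u>0$ and
$bv^2x=au^2(1-x)$. By Theorem \ref{thm:demand}, each bundle solves
\eqref{eq:problem} without the added constraints, so the equilibrium is that
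of Theorem \ref{thm:main}.

\end{document}
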